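# Two-Sample Instrumental Variable Analyses without Noise Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sample instrumental variable (TSIV) analysis combines an instrument-exposure sample with an instrument-outcome sample. Outside additive models, existing results require the noise in the exposure to have the same distribution in both populations, an assumption regarded as untestable. We revisit both points for a continuous exposure and an unrestricted outcome equation. Our target is the whole distribution of the potential outcome. For linear exposure equations with random coefficients, we find a necessary and sufficient condition for identification under common support. It is the same with and without noise homogeneity, and it holds in location-scale models whose location and scale vary separately. For nonlinear analytic exposure equations with an unexposed baseline, we prove identification when different units trade off the instruments differently. We then find the sharp identified set of the noise distribution in the outcome sample. It shows that noise homogeneity can be refuted, and that the missing joint distribution of exposure and outcome can be identified. Finally, the minimax rate for a dose-response curve of Hölder smoothness $\lambda$ is $(\log n)^{-\lambda}$. Assuming noise homogeneity does not improve this rate.

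## 1. Introduction

In many observational studies, no single dataset records the instruments, the exposure and the outcome. A TSIV analysis (Angrist and Krueger, 1992) learns the instrument-exposure relation from one sample and the instrument-outcome relation from another. This design is standard in Mendelian randomization, where the two samples often represent different populations.

Zhao, Wang, Spiller, Bowden and Small (2019) asked what such data reveal about a nonparametric outcome equation when the populations share an exposure equation. They identified the slope of a linear outcome equation when the exposure is additive in its noise. Beyond that case they needed *noise homogeneity*, meaning that the noise in the exposure has the same distribution in both populations. They concluded that this assumption is required to identify the magnitude of an effect nonparametrically, and that it is in general untestable. With a binary instrument and a binary exposure the obstacle is plain: the TSIV estimand is off by an unknown ratio of complier proportions.

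This paper shows that the situation changes when the exposure is continuous and there are at least two continuous instruments. Two heterogeneous samples can then identify the distribution $P_x$ of the outcome under an intervention that sets the exposure to $x$. We allow arbitrary confounding, arbitrary effect heterogeneity and an unknown change in the noise distribution. The information comes from the non-additivity of the exposure equation.

After setting up the problem (Section 2), we characterize identification for linear exposure equations (Section 3) and then relax linearity (Section 4). Section 5 determines what the data say about the noise distribution, and Section 6 gives the minimax rate of estimation. Table 1 lists the identification results.

**Table 1.** *Summary of identification results. No positive result assumes noise homogeneity.*

| Result | Exposure equation | Conclusion |
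|---|---|---|
| Theorem 1 | Linear, with bounded random coefficients | Exact condition for identifying $P_x$ under common support |
| Proposition 1 | Monotone in one index of the instruments | $P_x$ is not identified, even with noise homogeneity |
| Theorem 2 | Analytic, with crossing and a baseline | $P_x$ is identified on the common support |
| Proposition 2 | Location-scale, with unbounded location | $P_x$ is identified for all $x$ |
| Theorem 3 | As in Theorem 2 or Proposition 2 | Sharp identified set of the noise distribution |

## 2. Background on nonparametric TSIV analyses

### 2.1 Problem setup

We observe independent i.i.d. samples of $(z^a,x^a)$ and $(z^b,y^b)$, of sizes $n^a$ and $n^b$. The exposure and the outcome are real. The instruments $z^a$ and $z^b$ take values in a connected open set $\mathcal Z\subset\mathbb R^q$, on which they have positive and otherwise unrelated densities.

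**Assumption 1** (Valid instruments and invariant exposure equation).
$$x^a=f(z^a,v^a),\qquad x^b=f(z^b,v^b),\qquad y^b=g(x^b,u^b),$$
where $z^a$ is independent of $v^a$, $z^b$ is independent of $(u^b,v^b)$, and $f$ is continuous in $z$.

We call $v$ the *type* of a unit and write $\mu$ for the law of $v^b$. The variable $u^b$ may have any dimension and any dependence on $v^b$. Let $K(\cdot\mid x,v)$ be the law of the potential outcome $g(x,u^b)$ given $v^b=v$.

**Assumption 2** (Continuity). For every $v$, the law $K(\cdot\mid x,v)$ is weakly continuous in $x$.

This allows binary outcomes with a continuous risk. By the quantile transform, every such kernel arises from some outcome equation. We call $(\mu,K)$ a *structure*. The target is
$$P_x=\int K(\cdot\mid x,v)\,\mu(dv).$$
A quantity is *identified* if it agrees across any two models that satisfy the stated assumptions and generate the same laws of the two samples.

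Our proofs compare two structures $(\mu,K)$ and $(\tilde\mu,\tilde K)$ with the same $f$. Put $\nu=(\mu+\tilde\mu)/2$, and let $p$ and $\tilde p=2-p$ be the densities of $\mu$ and $\tilde\mu$ with respect to $\nu$. For a continuous $h$ with $|h|\le1$, define
$$m(x,v)=\frac12\int h(y)\,\{p(v)K(dy\mid x,v)-\tilde p(v)\tilde K(dy\mid x,v)\}.\tag{2.1}$$
Then $|m|\le1$ and $m$ is continuous in $x$. For any Borel $m$ with these two properties and any probability measure $\nu$, write
$$F(z)=\int m(f(z,v),v)\,\nu(dv),\qquad \varepsilon=\sup_{z\in\mathcal Z}|F(z)|.\tag{2.2}$$
For the choice (2.1), $2F(z)$ is the difference between the two values of $\mathrm E[h(y^b)\mid z^b=z]$. As $F$ is continuous, observationally equivalent structures have $\varepsilon=0$.

The constants $c,C>0$ below may change from line to line. They never depend on $m$, $\nu$, the sample sizes or the integer $N\ge1$.

### 2.2 Literature review

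*Two-sample estimators.* Most TSIV theory concerns finite-dimensional outcome models (Inoue and Solon, 2010; Graham, Pinto and Egel, 2016; Kasenally, Guan and Windmeijer, 2026; Schur et al., 2026). Hartwig, Davies and Davey Smith (2026) allow heterogeneous linear effects that are uncorrelated with instrument strength. The nonparametric equations of Newey and Powell (2003) and Wong (2021) use only the two observable marginals. However, they require an additive outcome error or a restriction on the correlation of effects, and they use the law of the exposure given the instruments in the outcome population. We require none of these.

*Nonseparable models.* Imbens and Newey (2009) identify $P_x$ with scalar noise under common support. They condition on the rank of the exposure, so they need all three variables in one sample. An invariant structural function with group-specific noise is also the premise of Athey and Imbens (2006). Tomographic arguments have a long history in random coefficient models (Beran, Feuerverger and Hall, 1996; Ichimura and Thompson, 1998; Gautier and Hoderlein, 2011). There, regressors with limited variation can lead to logarithmic rates (Gaillac and Gautier, 2022).

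*Integral geometry.* The map from $m$ to $F$ is a generalized Radon transform. The continuation argument of Section 3 is an elementary relative of the timelike tube theorem of Borchers (1961). Our crossing assumption is a form of the Bolker condition, under which support theorems are known (Boman and Quinto, 1987; Mazzucchelli, Salo and Tzou, 2023). The case $\varepsilon=0$ of our estimate (4.1) is a version of these theorems.

For estimation we need a quantitative bound for curved families, uniform in $\nu$. Logarithmic bounds for lines and hyperplanes are due to Caro, Dos Santos Ferreira and Ruiz (2014) and Andersson and Boman (2014). We prove our bound directly by Holmgren's duality method. The idea of propagating low-frequency estimates to keep a single logarithm is taken from Laurent and Léautaud (2019).

## 3. Linear exposure equations with heterogeneous noise

We begin with the usual linear first stage, but give every unit its own coefficients.

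**Assumption 3** (Random coefficients). The type is $v=(\gamma_0,\gamma)\in\mathbb R^{1+q}$, and $f(z,v)=\gamma_0+\gamma^Tz$. Both $v^a$ and $v^b$ lie in a known compact set $\mathcal V$ contained in the affine hull of the support of $v^a$. The set $\mathcal Z$ is bounded and convex.

Thus any affine constraint on the coefficients in population $a$ also holds in population $b$. The two noise distributions may have disjoint supports.

Call an exposure level $x$ *bracketed* if there are $z^-,z^+\in\mathcal Z$ such that
$$f(z^-,v)<x<f(z^+,v)\quad\text{for every type }v.$$
This is our common support condition. Sample $a$ determines the law of $v^a$, since the coefficients of the polynomials $\mathrm E[(x^a)^k\mid z^a=z]$ give its moments. In particular, it determines the quadratic polynomial
$$Q_x(z)=\mathrm E[\{f(z,v^a)-x\}^2],\qquad z\in\mathbb R^q,$$
which equals $\mathrm E[(x^a-x)^2\mid z^a=z]$ on $\mathcal Z$.

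Suppose first that $x$ is bracketed and that $Q_x$ has a zero $z^x\in\mathbb R^q$. Then $f(z^x,v)=x$ on the support of $v^a$, and hence on $\mathcal V$. Formula (2.2) defines $F$ on all of $\mathbb R^q$, and
$$2F(z^x)=\int h\,dP_x-\int h\,d\tilde P_x.$$
The point $z^x$ is typically far outside $\mathcal Z$, and $F$ need not be differentiable. We reach $z^x$ by showing that certain path integrals of $F$ are analytic.

Let $\Gamma=\{d:\gamma^Td>0\text{ for all }v\in\mathcal V\}$. This open convex cone contains $d^-=z^x-z^-$ and $d^+=z^+-z^x$. There is a polynomial path $\zeta_1:[0,1]\to\mathbb R^q$ with
$$\zeta_1(0)=z^-,\qquad \zeta_1(1/2)=z^x,\qquad \zeta_1(1)=z^+,\qquad \zeta_1'\in\Gamma .$$
To construct it, take a Bernstein polynomial of the broken line through these three points. It has the right endpoints, and its derivative lies in the compact segment $[2d^-,2d^+]\subset\Gamma$. For a large degree its error at $\tau=1/2$ is small. Adding $4\tau(1-\tau)$ times a small vector removes this error and keeps the derivative in $\Gamma$.

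Let $\zeta_0(\tau)=(1-\tau)z^-+\tau z^+$ and $\zeta_t=(1-t)\zeta_0+t\zeta_1$ for $t\in[0,1]$. All these paths have the same endpoints, and their derivatives lie in $\Gamma$. Each type therefore passes exactly once through the same range of exposures on every path. Hence the equation
$$f\big(\zeta_t(S(\tau,t,v)),v\big)=f(\zeta_0(\tau),v)$$
defines an increasing bijection $S(\cdot,t,v)$ of $[0,1]$. By the implicit function theorem, $S$ is real analytic near the compact set $[0,1]^2\times\mathcal V$. A change of variables for each $v$ gives
$$G(t):=\int_0^1F(\zeta_t(\tau))e^{i\xi\tau}d\tau
=\int\!\!\int_0^1m\big(f(\zeta_0(\tau),v),v\big)\,e^{i\xi S(\tau,t,v)}\,\partial_\tau S(\tau,t,v)\,d\tau\,\nu(dv).$$

On the right, $t$ no longer appears inside $m$. So $G$ extends holomorphically to a fixed connected complex neighborhood of $[0,1]$, on which $|G|\le e^{CN}$ for real $|\xi|\le N$. For $t$ in some interval $[0,t_0]$, the path $\zeta_t$ lies in $\mathcal Z$ and $|G(t)|\le\varepsilon$.

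The two-constants theorem now gives $|G(1)|\le\varepsilon^\kappa(e^{CN})^{1-\kappa}$, where $\kappa>0$ is the harmonic measure of $[0,t_0]$ seen from $1$. That is,
$$\Big|\int_0^1F(\zeta_1(\tau))e^{i\xi\tau}d\tau\Big|\le e^{CN}\varepsilon^{\kappa},\qquad|\xi|\le N.\tag{3.1}$$
If $\varepsilon=0$, the continuous function $F\circ\zeta_1$ vanishes. Thus $F(z^x)=0$ for every $h$, and $P_x=\tilde P_x$.

Suppose next that $Q_x$ has no zero, and let $\mu$ be the law of $v^a$. Then $x-\gamma_0$ is not in the span of $\gamma_1,\dots,\gamma_q$ in $L^2(\mu)$. Let $r(v)$ be its residual after projection on that span. It is bounded, and
$$\int r\gamma\,d\mu=0,\qquad \int r\,(x-\gamma_0)\,d\mu=\int r^2d\mu>0.$$
Give a binary outcome the risk $\frac12+\delta r(v)(x'-\gamma_0)$ at exposure $x'$, truncated to $[0,1]$. For small $\delta$, the truncation is inactive on the bounded range of exposures, which contains $x$. Then $\mathrm E[y^b\mid z^b]=1/2$ for all such $\delta$, whereas $P_x\{1\}=\frac12+\delta\int r^2d\mu$.

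Together, the two arguments prove the following.

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent for every bracketed $x$.*

1. *$P_x$ is identified when $\mu$ is an arbitrary law on $\mathcal V$.*
2. *$P_x$ is identified under noise homogeneity.*
3. *The polynomial $Q_x$ has a zero in $\mathbb R^q$.*

The main special case is the location-scale equation
$$x^s=\alpha(z^s)+\sigma(z^s)v^s,\qquad s\in\{a,b\},\tag{3.2}$$
with unknown functions $\alpha$ and $\sigma>0$. Standardize $v^a$ to have mean zero and variance one. Then $\alpha$ and $\sigma$ are the conditional mean and standard deviation of the exposure in sample $a$. The argument for (3.1) applies with $(\alpha,\sigma)$ as the instrument and $z^x=(x,0)$.

**Corollary 1.** *Suppose Assumptions 1–2 and (3.2) hold, and $v^b$ lies in a known compact interval. Suppose the support of $(\alpha(z^b),\sigma(z^b))$ contains a convex open subset of the plane. Then $P_x$ is identified at every $x$ bracketed by two points of that subset.*

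**Remark 1.** In Corollary 1, bracketing means that every type reaches $x$ at some point of the subset. This is the common support condition that Imbens and Newey (2009) use with complete data. The variation in $\sigma$ can be arbitrarily small. For example, if $|v^b|\le2$ and $(\alpha,\sigma)$ ranges over $(-5,5)\times(1,1.01)$, then $P_x$ is identified for $|x|<3$.

**Remark 2.** Corollary 1 extrapolates the outcome regression to $\sigma=0$, as simulation-extrapolation does for measurement error (Cook and Stefanski, 1994). Here the extrapolation is unique without any assumed functional form. When $\sigma$ is constant, $Q_x$ has no zero and identification fails.

## 4. Relaxing linearity of the exposure equation

### 4.1 Monotonicity prevents identification

Suppose that all types order the instrument values in the same way. Specifically, let $f(z,v)=\phi(\iota(z),v)$ for $v\in[0,1]$, where $\phi$ is continuous and strictly increasing in each argument, and $\phi(\cdot,v)$ maps $\mathbb R$ onto $\mathbb R$. Let $j(\cdot,v)$ be the inverse of $\phi(\cdot,v)$. Choose a bounded continuous $\ell$ that is zero up to $j(0,0)$ and strictly increasing afterwards.

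Fix $x>0$. The continuous function $v\mapsto\ell(j(x,v))$ is not constant, because $j(x,0)>j(0,0)$ and $j$ is strictly decreasing in $v$. Let $r(v)$ be this function minus its integral over $[0,1]$.

Take uniform noise and, for small $\delta$, a binary outcome with risk $\frac12+\delta r(v)\ell(j(x',v))$ at exposure $x'$. This risk equals $1/2$ for $x'\le0$. Moreover,
$$\mathrm E[y^b\mid z^b=z]=\tfrac12+\delta\,\ell(\iota(z))\int_0^1 r=\tfrac12,\qquad P_x\{1\}=\tfrac12+\delta\int_0^1 r^2 .$$

**Proposition 1.** *For such an exposure equation, no $P_x$ with $x>0$ is identified. This remains true if the noise is known to be uniform in both samples and the exposure is known to have no effect below zero.*

### 4.2 Crossing and baseline assumptions

We therefore consider exposure equations in which different types order the instrument values differently.

**Assumption 4** (Analytic rank-preserving equation). The function $f$ is real analytic near $\mathcal Z\times[0,1]$ and strictly increasing in $v$. The noise $v^a$ is uniform on $[0,1]$, and $\mu$ is an arbitrary law on $[0,1]$.

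**Assumption 5** (Crossing). For every $z\in\mathcal Z$ and $v\ne v'$, the vectors $\nabla_zf(z,v)$ and $\nabla_zf(z,v')$ are linearly independent. So are $\nabla_zf(z,v)$ and $\partial_v\nabla_zf(z,v)$.

**Assumption 6** (Baseline). We have $K(\cdot\mid x,v)=K(\cdot\mid0,v)$ for $x\le0$. The set $\mathcal Z_0=\{z\in\mathcal Z:f(z,1)<0\}$ is nonempty, and $f$ is positive somewhere.

For $q=2$ and $\partial_{z_1}f>0$, crossing says that the substitution rate $\partial_{z_2}f/\partial_{z_1}f$ has a nonzero derivative in $v$.

Assumption 6 covers an exposure with no effect below a threshold. It also covers a nonnegative dose $x_+=\max(x,0)$ when some instrument values leave everyone unexposed. In that case it places no restriction on the outcome equation.

Sample $a$ identifies $f(z,\cdot)$ as a conditional quantile function. If only $x_+$ is recorded, it identifies $f_+$, and then $f$ by analyticity. Hence crossing and the existence of $\mathcal Z_0$ are properties of the observed distribution.

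### 4.3 A stability estimate

For a bounded open set $O$ in a Euclidean space and $L\ge1$, let
$$\mathcal A_N(O,L)=\{\psi\in C_c^\infty(O):\ |\partial^\beta\psi|\le(LN)^{|\beta|}\text{ for all }|\beta|\le N\}.$$
We use three standard facts. Frequencies are measured in the maximum norm.

- **(F1)** If $O'\Subset O$, there are $L$ and *cutoffs* $\chi_N\in\mathcal A_N(O,L)$, $N\ge1$, with values in $[0,1]$ and equal to one on $O'$ (Hörmander, 1983, Theorem 1.4.2). By convolving with a fixed mollifier, we may also bound each derivative of fixed order uniformly in $N$.
- **(F2)** On compact sets, these derivative bounds are preserved by products, by multiplication with a fixed analytic function, and by composition with a fixed analytic map. This costs only a constant factor and a larger $L$. For composition, replace $\psi$ by its Taylor polynomial of degree $N$, which is at most $e^{LN\|d\|_1}$ at a complex displacement $d$. Then apply Cauchy's inequality on a polydisc of radius $c|\beta|/N$.
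- **(F3)** If $\psi\in\mathcal A_N(O,L)$, integration by parts gives $|\hat\psi(\omega)|\le|O|\min\{1,(LN/|\omega|)^N\}$.

Consider any $(m,\nu)$ as in (2.2) such that $m(x,v)=0$ for $x\le0$. Write
$$M(z,v)=m(f(z,v),v),\qquad\langle M,\psi\rangle=\iint M\psi\,dz\,\nu(dv).$$
Call an open set $O\Subset\mathcal Z$ *controlled* if for all $L,A\ge1$ there is a $C$ such that
$$|\langle M,\psi\rangle|\le e^{CN}\varepsilon+Ce^{-AN}\tag{4.1}$$
for all such $(m,\nu)$, all $N$ and all $\psi\in\mathcal A_N(O\times(-1,2),L)$. We now prove that, under Assumptions 4–6, **every open $O\Subset\mathcal Z$ is controlled.**

*Step 1: reduction to a touching ball.* Let $\mathcal G$ be the union of the controlled sets. It contains $\mathcal Z_0$, where $M=0$. Every compact subset of $\mathcal G$ has a controlled neighborhood. To see this, take a finite cover with cutoffs $\chi^{(i)}_N$, split $\psi$ using the partition $\chi_N^{(i)}\prod_{k<i}(1-\chi_N^{(k)})$, and apply (F2). So it suffices to show that $\mathcal G=\mathcal Z$.

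Suppose not. As $\mathcal Z$ is connected, $\mathcal G$ has a boundary point in $\mathcal Z$. The largest open ball in $\mathcal G$ around a nearby point of $\mathcal G$ then has a boundary point $z^*\in\mathcal Z\setminus\mathcal G$. Choose orthonormal coordinates $z=(w,t)\in\mathbb R\times\mathbb R^{q-1}$ in which $z^*=0$ and the ball has center $(-r,0)$ and radius $r$. We will find a controlled neighborhood of $0$, which is a contradiction.

*Step 2: dividing by the tangential gradient.* Let $d(v)=\nabla_tf(0,v)$. By crossing, $d$ has at most one zero $v_0\in[0,1]$, and $d'(v_0)\ne0$ at such a zero. Put $k(v)=d(v)/(v-v_0)$ if the zero exists, and $k=d$ otherwise. In both cases $\sum_jk_j^2>0$ on $[0,1]$.

Choose a thin complex neighborhood $D\subset\{|\mathrm{Im}\,v|<1\}$ of $[0,1]$ on which $\sum_j k_j^2$ is bounded away from zero. We also require $f$ to be holomorphic near $\{0\}\times\overline D$. Let $B$ be the Banach space of bounded holomorphic functions on $D$. If $v_0$ exists, each $\psi\in B$ can be written as
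$$\psi=\psi(v_0)+\sum_jd_j\cdot\frac{k_j}{\sum_ik_i^2}\cdot\frac{\psi-\psi(v_0)}{v-v_0},$$
and the difference quotient is a bounded operator on $B$ by the maximum principle. Otherwise $\psi=\sum_jd_j\cdot k_j\psi/\sum_ik_i^2$.

Thus the operator
$$E(z):\mathbb C\times B^{q-1}\to B,\qquad(\phi_0,\dots,\phi_{q-1})\mapsto\phi_0+\sum_{j\ge1}f_{t_j}(z,\cdot)\phi_j,$$
has a bounded right inverse $R$ at $z=0$. By a Neumann series, $R\{E(z)R\}^{-1}$ is a bounded holomorphic right inverse for complex $z$ near $0$. Denote its components by $R_0(z),\dots,R_{q-1}(z)$, and set
$$T_j=f_wR_j,\qquad\mathcal L\Phi=\sum_{j\ge1}\partial_{t_j}(T_j\Phi).$$

For fixed $v$ and any test function $\phi(z)$,
$$\int M\,\partial_w(f_{t_j}\phi)\,dz=\int M\,\partial_{t_j}(f_w\phi)\,dz.$$
Indeed, if $m$ is smooth in $x$, both sides equal $-\int m_xf_wf_{t_j}\phi\,dz$. The general case follows by approximation.

Let $\Phi$ be a smooth $B$-valued function with compact support near $0$. Apply the last identity to the decomposition $\Phi=R_0\Phi+\sum_{j\ge1}f_{t_j}R_j\Phi$. Since $R_0\Phi$ does not depend on $v$,
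$$\langle M,\partial_w\Phi-\mathcal L\Phi\rangle=\int F\,\partial_w(R_0\Phi)\,dz.\tag{4.2}$$

*Step 3: an approximate solution of the dual equation.* Take a small $\rho<\min(1,r/2)$, to be fixed below, and put $\delta=\rho^2/r$. We work on the cylinder
$$U=[-2\delta,\delta]\times\{\|t\|\le\rho\}\subset\mathcal Z.$$
Its part $U^-=U\cap\{w\le-\delta\}$ lies in the open ball of Step 1, because $(r-\delta)^2+\rho^2=r^2-\rho^2+\delta^2<r^2$. So $U^-$ has a controlled neighborhood $O^-$.

Rescaling a cutoff of order $2N$ for the unit cylinder gives a function $\chi^*_N$ with values in $[0,1]$. It is supported in $\{|w|<\delta,\|t\|<\rho\}$ and equals one on
$$O^*=\{|w|<\delta/2,\ \|t\|<\rho/2\}.$$
For $\omega\in\mathbb R^{q+1}$ with $|\omega|\le N$, let $\phi_0=\chi_N^*(z)e^{i\omega\cdot(z,v)}$. Put $\Lambda_w=C_0N/\delta$ and $\Lambda_t=C_0N/\rho$. For smooth $B$-valued $\phi$, define
$$\|\phi\|_l=\sup_{z\in U}\ \max_{i+|\beta|\le l}\ e^{-\Lambda_w(\delta-w)}\Lambda_w^{-i}\Lambda_t^{-|\beta|}\,\|\partial_w^i\partial_t^\beta\phi(z)\|_B .$$
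By (F1), we can choose $C_0\ge1$, depending only on $q$, so that $\|\phi_0\|_{2N}\le e^N$. The exponential weight lies between $e^{-3C_0N}$ and $1$ on $U$.

Let $J\phi(w,t)=-\int_w^\delta\phi(w',t)\,dw'$. For $1\le l\le2N$ and all small $\rho$,
$$\|J\phi\|_l\le\Lambda_w^{-1}\|\phi\|_l,\qquad\|\partial_{t_j}\phi\|_{l-1}\le\Lambda_t\|\phi\|_l,\qquad\|T_j\phi\|_l\le C\|\phi\|_l .$$
The first inequality follows by integrating the weight and using $\partial_wJ\phi=\phi$. The second is immediate. For the third, Cauchy's inequality gives $\|\partial^\beta T_j\|\le C\beta!\,r_0^{-|\beta|}$ near $0$, with $C$ and $r_0$ independent of $\rho$. Once $\Lambda_t\ge4N/r_0$, the Leibniz sum is dominated by a product of $q$ geometric series with ratio $1/2$.

Since $\Lambda_t/\Lambda_w=\rho/r$, we obtain
$$\|\mathcal LJ\phi\|_{l-1}\le C_1(\rho/r)\|\phi\|_l,$$
with $C_1$ independent of $\rho$ and $N$. Fix $\rho$ so small that $C_1\rho/r\le e^{-3C_0-2}$. Define
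$$\phi_{i+1}=\mathcal LJ\phi_i,\qquad\Psi=J\sum_{i=0}^{N-1}\phi_i .$$
These functions vanish near $w=\delta$ and near $\|t\|=\rho$. They satisfy
$$\partial_w\Psi-\mathcal L\Psi=\phi_0-\phi_N,\qquad\sup_U\|\phi_N\|_B\le e^{-N},\qquad\|\Psi\|_N\le2e^N.$$

Let $\eta(w)$ be a cutoff of order $N+1$ that equals one near $[-\delta,\delta]$ and vanishes near $-2\delta$. Equation (4.2) with $\Phi=\eta\Psi$ gives
$$\langle M,\phi_0\rangle=\langle M,\eta\phi_N\rangle+\int F\,\partial_w(\eta R_0\Psi)\,dz-\langle M,\eta'\Psi\rangle .$$
The first term is at most $Ce^{-N}$ in modulus, and the second at most $e^{CN}\varepsilon$.

The function $\eta'\Psi$ in the third term is supported in $U^-$ and is holomorphic in $v$. Multiply it by a cutoff in $v$ that equals one on $[0,1]$ and is supported in a fixed compact subset of $D\cap(-1,2)$. This does not change the term. By the bound on $\|\Psi\|_N$ and Cauchy's inequality in $v$, the product belongs to $e^{C_2N}\mathcal A_N(O^-\times(-1,2),L)$ for fixed $C_2$ and $L$. Applying (4.1) on $O^-$ with $A=C_2+1$, we conclude that
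$$|\langle M,\chi_N^*e^{i\omega\cdot(z,v)}\rangle|\le e^{CN}\varepsilon+Ce^{-N},\qquad|\omega|\le N.\tag{4.3}$$

*Step 4: returning to general test functions.* Let $\psi\in\mathcal A_N(O^*\times(-1,2),L)$. We may assume $N\ge q+2$, since smaller $N$ only affect the constant in (4.1). For an integer $k\ge1$, write $\psi=\chi^*_{kN}\psi$ and expand $\psi$ by Fourier inversion. Use (4.3), with $kN$ in place of $N$, for $|\omega|\le kN$. Use (F3) and $|M|\le1$ for the other frequencies. This yields
$$|\langle M,\psi\rangle|\le C(kN)^{q+1}\big\{e^{CkN}\varepsilon+e^{-kN}+(L/k)^N\big\}.$$
Taking $k\ge Le^{A+1}$ proves (4.1) on $O^*$. This contradicts $z^*\notin\mathcal G$ and completes the proof. ∎

### 4.4 Identification

Take two observationally equivalent structures, and let $m$ be given by (2.1). Evaluating $F$ on $\mathcal Z_0$ shows that $\int m(0,v)\,\nu(dv)=0$, so $P_0=\tilde P_0$. The function
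$$m_0(x,v)=\{m(x,v)-m(0,v)\}/2\tag{4.4}$$
is bounded by one, vanishes for $x\le0$, and also has $\varepsilon=0$. Let $M_0(z,v)=m_0(f(z,v),v)$.

Fix balls $O'\Subset O\Subset\mathcal Z$ and a frequency $\omega$. Apply (4.1) to $e^{i\omega\cdot(z,v)}$ times a cutoff that equals one on $O'\times[0,1]$. Let $N\to\infty$, and then let $O'$ increase to $O$. It follows that the finite measure $1_OM_0\,dz\,d\nu$ has zero Fourier transform. Hence $M_0=0$ almost everywhere.

By continuity in $x$, and by using a countable measure-determining family of functions $h$, we obtain the following for $\nu$-almost every $v$:
$$p(v)K(\cdot\mid x,v)-\tilde p(v)\tilde K(\cdot\mid x,v)\ \text{ does not depend on }x\in f(\mathcal Z,v).\tag{4.5}$$
Each $f(\mathcal Z,v)$ is an interval containing negative numbers. It contains every $x\ge0$ below $\sup_zf(z,0)$. Integrating (4.5) over $v$ gives the main result of this section.

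**Theorem 2.** *Under Assumptions 1, 2 and 4–6, observationally equivalent structures satisfy (4.5). In particular, $P_x$ is identified for every $x<\sup_{z\in\mathcal Z}f(z,0)$, whatever the law of $v^b$. For these $x$, the type-specific effects*
$$\mathrm P\{g(x,u^b)\in Y,\ v^b\in V\}-\mathrm P\{g(0,u^b)\in Y,\ v^b\in V\}$$
*are also identified for all Borel sets $Y$ and $V$.*

**Remark 3.** Proposition 1 shows that Assumption 5 cannot simply be dropped. Neither can Assumption 6. On a bounded convex set with $z_2>0$, the equation $f=z_1+z_2v+e^v$ satisfies Assumptions 4 and 5. Its polynomials $Q_x$ have no zeros, so identification without a baseline fails by Theorem 1.

## 5. Testing homogeneity of the noise

### 5.1 Unbounded noise

The results of this section rest on (4.5). We first establish it in a second setting, which allows normal noise and needs no baseline.

Let $f(z,v)=z_1+z_2v$ and $\mathcal Z=\mathbb R\times(\sigma_0,\sigma_1)$. Suppose that $\int e^{c|v|}d\nu<\infty$ for some $c>0$, and that $\varepsilon=0$. Let $k$ and $\ell$ have Fourier transforms in $C_c^\infty(\mathbb R\setminus\{0\})$.

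The convolution $m_k(\cdot,v)=m(\cdot,v)*k$ is entire and is bounded by $Ce^{C|\mathrm{Im}\,x|}$. Thus
$$F_k(z)=\int m_k(z_1+z_2v,v)\,\nu(dv)$$
is holomorphic in $z_2$ on a strip around the real line. It vanishes on $\mathcal Z$, and hence on $\mathbb R^2$.

For $\phi\in C_c^\infty(\mathbb R)$, define a Schwartz function $\Phi$ by $\hat\Phi(\xi_1,\xi_2)=\hat\ell(\xi_1)\phi(\xi_2/\xi_1)$. The function $x\mapsto\int\Phi(x-z_2v,z_2)\,dz_2$ has Fourier transform $\hat\Phi(\xi,\xi v)$, so it equals $\ell(x)\phi(v)$. Therefore
$$0=\int F_k\Phi\,dz=\int\phi(v)\int m_k(x,v)\ell(x)\,dx\,\nu(dv).$$
Let $k$ and $\ell$ range over countable dense families. For almost every $v$, the Fourier transform of $m(\cdot,v)$ is then supported at zero. So $m(\cdot,v)$ is a bounded polynomial, that is, a constant. In particular, $\int m(x,v)\,\nu(dv)=F(z)=0$ for all $x$.

**Proposition 2.** *Suppose Assumptions 1–2 hold, $f=z_1+z_2v$ on $\mathcal Z=\mathbb R\times(\sigma_0,\sigma_1)$, and $|v^b|$ has a finite exponential moment. Then observationally equivalent structures satisfy (4.5), and every $P_x$ is identified.*

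### 5.2 The identified set of the noise distribution

Let $K_*(\cdot\mid v)$ be the largest measure that lies below $K(\cdot\mid x,v)$ for all $x\in f(\mathcal Z,v)$. It is the part of the outcome distribution of type $v$ that no attainable exposure changes. By weak continuity, it is an infimum over a countable dense set of $z$, so it is measurable in $v$. Let $\pi(v)$ be its total mass, and define
$$\mu_1(dv)=\{1-\pi(v)\}\,\mu(dv).$$

Under (4.5), we have $pK(\cdot\mid x,v)=\Delta_v+\tilde p\tilde K(\cdot\mid x,v)$, where the signed measure $\Delta_v$ has mass $p-\tilde p$ and does not depend on $x$. Taking infima over $x$ gives
$$pK_*=\Delta_v+\tilde p\tilde K_*.\tag{5.1}$$
Comparing masses yields $p(1-\pi)=\tilde p(1-\tilde\pi)$. So $\mu_1$ is identified, and every noise law compatible with the data satisfies $\tilde\mu\ge\mu_1$.

If $\mu_1$ has mass one, then $\tilde\mu=\mu$ and $K_*=\tilde K_*=0$ almost everywhere. By (5.1), $\Delta_v=0$, so $K=\tilde K$ at all attainable exposures.

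If $\mu_1$ has mass less than one, take any probability measure $\tilde\mu\ge\mu_1$ allowed by the model. Let $r=d\mu_1/d\tilde\mu\in[0,1]$, chosen to vanish where $\pi=1$, and let $P_*=\int K_*\,d\mu/\int\pi\,d\mu$. For $x$ in the closure of $f(\mathcal Z,v)$, set
$$\tilde K(\cdot\mid x,v)=r(v)\,\frac{K(\cdot\mid x,v)-K_*(\cdot\mid v)}{1-\pi(v)}+\{1-r(v)\}P_*,$$
reading the first term as zero where $\pi=1$. Extend $\tilde K$ as a constant in $x$ on each side of that interval.

This is a weakly continuous probability kernel, and it satisfies Assumption 6 whenever $K$ does. Under $(\tilde\mu,\tilde K)$, the law of $y^b$ given $z^b=z$ is
$$\int\{K(\cdot\mid f(z,v),v)-K_*(\cdot\mid v)\}\,\mu(dv)+\int K_*\,d\mu,$$
which is the same as under $(\mu,K)$. This establishes the following.

**Theorem 3.** *In the setting of Theorem 2 or Proposition 2, the measure $\mu_1$ is identified. Among the noise laws allowed by the model, the sharp identified set for the law of $v^b$ is*
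$$\{\tilde\mu:\ \tilde\mu\ge\mu_1\}.$$
*Noise homogeneity is therefore incompatible with the observed laws if $\mu_1(V)>\mathrm P(v^a\in V)$ for some Borel set $V$. If the model allows the law of $v^a$ as a law for $v^b$, this condition is also necessary. If $\mu_1$ has mass one, the joint law of $(z^b,x^b,y^b)$ is identified.*

**Remark 4.** For a binary outcome, $1-\pi(v)$ is the supremum minus the infimum of the risk of type $v$ over its attainable exposures. Homogeneity is refuted when a set of types accounts for more change in the outcome than its share of population $a$ could produce. The logic resembles that of the density inequalities used to test instrument validity (Kitagawa, 2015).

**Remark 5.** In the setting of Proposition 2, suppose the true outcome equation happens to be $y=\beta x+u$ with $\beta\ne0$. The mass of $K(\cdot\mid x,v)$ escapes to infinity as $x\to\infty$, so $\pi=0$. The joint law of the instruments, the unobserved exposure and the outcome is then identified within the nonparametric model. Every violation of noise homogeneity is detectable from the observed laws.

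## 6. Estimation

Let $\mathcal Z$ be a bounded open box on which both instrument densities are bounded below. Fix an $f$ that is analytic near $\overline{\mathcal Z}\times[0,1]$, with $\partial_vf>0$ on that set. Let $v^a$ be uniform on $[0,1]$, and fix a bracketed $x_0>0$. We consider two cases.

- **(A)** $f(z,v)=z_1+z_2\ell(v)$ for some function $\ell$, and all exposures are positive.
- **(B)** Assumptions 5 and 6 hold.

The outcome lies in $[0,1]$, and the target is its mean $\theta$ under $P_{x_0}$. Write $\bar g(x,v)=\int y\,K(dy\mid x,v)$. For $\lambda>0$ and $H\ge1$, let $\mathcal M_\lambda$ be the class of structures in which:

- $\mu$ is any law on $[0,1]$;
- $K(\cdot\mid x,v)=K(\cdot\mid x_+,v)$, which is no restriction in case (A);
- every $\bar g(\cdot,v)$ has Hölder norm of order $\lambda$ at most $H$ on $[0,\infty)$.

Let $\mathcal M_{\rm an}$ be the subclass in which each $\bar g(\cdot,v)$ also extends holomorphically, with bound $H$, to a fixed disc around $x_0$.

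*Modulus of continuity.* Compare two structures in $\mathcal M_\lambda$, using $h(y)=y$ on $[0,1]$ in (2.1). In each case we construct a function $W$ on an open interval $I$, and a point $\tau_0\in I$, with three properties. First, $W$ has Hölder norm of order $\lambda$ at most $C$. Second, $|\theta-\tilde\theta|\le4|W(\tau_0)|+2\varepsilon$. Third, for some $\kappa\in(0,1]$ and every $L$,
$$\Big|\int W\phi\Big|\le e^{CN}\varepsilon^\kappa+Ce^{-N},\qquad\phi\in\mathcal A_N(I,L).\tag{6.1}$$

In case (A), take $W=F\circ\zeta_1$, $I=(0,1)$ and $\tau_0=1/2$. The first two properties hold because exposures along $\zeta_1$ are positive and all equal $x_0$ at $\tau_0$. For (6.1), expand $\phi$ by Fourier inversion. Use (3.1) for $|\xi|\le e^2LN$ and (F3) elsewhere.

In case (B), take $W(x)=\int m_0(x,v)\,\nu(dv)$ with $m_0$ from (4.4), and let $I\subset(0,\infty)$ be a small interval around $\tau_0=x_0$. The baseline gives $|\int m(0,v)\,d\nu|\le\varepsilon$. Hence the first two properties hold, and the transform (2.2) of $m_0$ is bounded by $\varepsilon$.

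It remains to check (6.1) in case (B). Each type reaches $x_0$ at some point of $\mathcal Z$, and $f_w\ne0$ there for some coordinate $w$. Near such a point and type, $(w,t,v)\mapsto(f,t,v)$ is an analytic chart onto a box. If $I$ is small, finitely many such boxes have $(x,v)$-projections that contain $\overline I$ in the first coordinate and cover $[0,1]$ in the second.

Take a subordinate partition of unity $\chi^{(i)}_N(v)$ made from cutoffs, and a cutoff $\chi_N(t)$ in each chart. On the $i$th chart, put
$$\psi_i(z,v)=\phi(f(z,v))\,|f_w(z,v)|\,\chi_N^{(i)}(v)\,\chi_N(t)\Big/\!\int\chi_N .$$
A change of variables gives $\int W\phi=\sum_i\langle M_0,\psi_i\rangle$. Now (F2) and (4.1) give (6.1).

To use (6.1), let $\chi_N$ be a cutoff in $I$ that equals one on a fixed neighborhood of $\tau_0$. Let $k$ be a Schwartz kernel whose Fourier transform is supported in $[-1,1]$ and equals one near zero. All moments of $k$ of positive order vanish. By Taylor's theorem and the rapid decay of $k$, the convolution of $\chi_NW$ with $Nk(N\,\cdot)$ differs from $W$ at $\tau_0$ by at most $CN^{-\lambda}$.

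This convolution involves only frequencies $|\xi|\le N$, which we bound by applying (6.1) to $\chi_Ne^{-i\xi\tau}$. Consequently
$$|\theta-\tilde\theta|\le CN^{-\lambda}+e^{CN}\varepsilon^\kappa.\tag{6.2}$$

On $\mathcal M_{\rm an}$, the function $W$ is holomorphic and uniformly bounded near $\tau_0$. After shrinking $I$, we have $\chi_NW\in C\mathcal A_N(I,L)$ for a fixed $L$. Apply Fourier inversion, using (6.1) for $|\xi|\le e^2LN$ and (F3) elsewhere. This replaces $N^{-\lambda}$ in (6.2) by $e^{-N/2}$.

*The estimator.* Let $n=\min(n^a,n^b)$, and divide $\mathcal Z$ into $\lceil n^{1/(2q)}\rceil^q$ congruent boxes. In the box containing $z$, let $\hat y(z)$ be the mean outcome and let $\hat f(z,\cdot)$ be the empirical quantile function of $x^a_+$. Set these to zero in empty boxes. Choose a structure in the class that comes within $1/n$ of minimizing
$$\sup_z\Big|\hat y(z)-\int\bar g(\hat f(z,v),v)\,\mu(dv)\Big|,$$
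and let $\hat\theta$ be its value of $\theta$. To ensure measurability, first round the exposures and outcomes to multiples of $1/n$. The procedure then has only countably many possible inputs.

Except with probability $O(1/n)$, every box contains at least $c\sqrt n$ points from each sample. Conditionally on the instruments, apply Hoeffding's inequality to the outcomes and the Dvoretzky–Kiefer–Wolfowitz inequality to the $v_i^a$, both at deviation $n^{-1/8}$. The function $f$ is Lipschitz, and $\bar g$ is Hölder of order $\min(\lambda,1)$ in $x$. A union bound therefore gives
$$\sup_z|\hat y(z)-\mathrm E[y^b\mid z^b=z]|+\sup_{z,v}|\hat f(z,v)-f(z,v)_+|\le Cn^{-c}$$
with probability $1-O(1/n)$.

On this event, replacing $\hat f$ by $f_+$ changes the criterion by at most a negative power of $n$, uniformly over the class. Hence the fitted and true structures, both evaluated with the true $f$, have $\varepsilon\le Cn^{-c}$. Taking $N$ to be a small multiple of $\log n$ in (6.2) bounds the risk by $C(\log n)^{-\lambda}$. On $\mathcal M_{\rm an}$ the same choice gives $Cn^{-c}$.

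*Lower bound.* Let $\mu$ be uniform, so that the noise is homogeneous. Take binary outcomes with risks
$$\bar g_\pm(x,v)=\tfrac12\pm c\,\omega^{-\lambda}\chi_N(x)\tilde\chi_N(v)\cos\{\omega(x-x_0)\},\qquad\omega\ge1.$$
Here $\chi_N$ is a cutoff in a bounded subinterval of $(0,\infty)$ with $\chi_N(x_0)=1$. The cutoff $\tilde\chi_N$ is supported in $(1/4,3/4)$ and equals one on $(1/3,2/3)$. By (F1), both structures belong to $\mathcal M_\lambda$ when $c$ is small. Their targets differ by at least $(2c/3)\omega^{-\lambda}$.

In the integral $\int\{\bar g_\pm(f(z,v),v)-\frac12\}\,dv$, substitute $x=f(z,v)$. By (F2), the compactly supported factor multiplying the cosine has $N$th derivative at most $C(LN)^N$, uniformly in $z$. Integrating by parts $N$ times with $\omega=eLN$ gives
$$\sup_z|\mathrm E_\pm[y^b\mid z^b=z]-\tfrac12|\le Ce^{-N}.$$

Choose $N=\lceil\log n^b\rceil$. Sample $a$ has the same law under both structures, so the Kullback–Leibler divergence between the two experiments is at most $Cn^be^{-2N}\to0$. Le Cam's two-point argument bounds the risk below by $c(\log n^b)^{-\lambda}$. We have proved the following.

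**Theorem 4.** *In case (A) or (B), for all sufficiently large $n=\min(n^a,n^b)$,*
$$c(\log n^b)^{-\lambda}\ \le\ \inf_{\hat\theta}\ \sup_{\mathcal M_\lambda}\mathrm E|\hat\theta-\theta|\ \le\ C(\log n)^{-\lambda}.$$
*The bounds match whenever $n^a$ is at least a fixed positive power of $n^b$. The upper bound is attained without knowledge of $f$ or $\mu$. The lower bound holds even if $f$ is known and the noise is homogeneous. On $\mathcal M_{\rm an}$, the minimax risk is $O(n^{-c})$ for some $c>0$.*

## 7. Summary and discussion

We have studied TSIV analyses with a continuous exposure and an unrestricted outcome equation. There are four main findings.

1. In the models considered, identification of $P_x$ is decided by how the instruments act on the exposure. Noise homogeneity is unnecessary in Theorems 1 and 2, and it does not repair the failures in Theorem 1 and Proposition 1.
2. Non-additivity of the exposure equation can supply the information that is otherwise obtained by observing exposure and outcome together. An instrument that changes the spread of the exposure is the simplest example.
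3. Noise homogeneity has observable implications, although the exposure is never measured in the outcome sample. Theorem 3 gives all of them in its two settings.
4. Fully nonparametric estimation is slow, and it is equally slow when the noise is homogeneous. Analytic dose-response curves can be estimated at a polynomial rate.

These results leave the propositions of Zhao et al. (2019) intact. Noise homogeneity can still matter for a binary exposure or under a restricted outcome equation.

Our assumptions also have limits. We retain invariance of the exposure equation. Common support requires stronger instruments than are usual in Mendelian randomization. For nonlinear exposure equations, our conditions are sufficient, but we have not shown that they are necessary or that analyticity can be weakened to smoothness. The estimator in Section 6 establishes the rate, and we have not studied its computation or finite-sample performance.
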